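# Size-independent Lipschitz selections of the argmin mapping for linear programs on graphs of subexponential growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz-type moduli of the argmin mapping of a linear program measure how fast the optimal *set* moves with the right-hand side. We ask whether a single optimal *solution* can be chosen so that it moves comparably slowly. General selection theorems lose a factor that grows with the number of variables. We remove this dependence when the incidence graph of the constraint matrix has subexponential growth. Fix the objective, and suppose that the Lipschitz upper semicontinuity modulus in the maximum norms, multiplied by the norm of the matrix, is at most $K$ at every feasible right-hand side. Then every optimal solution lies on a selection whose normalized Lipschitz constant, in every $\ell_p$ norm, is bounded in terms of $K$ and the growth function alone. The bound is polynomial in $K$ under polynomial growth, and the response of the selection to a perturbation decays exponentially with the graph distance. No uniqueness, boundedness or nondegeneracy is assumed. The least-norm solution and the analytic centre admit no such bound, and the theorem fails for general graphs of bounded degree.

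**Keywords:** Lipschitz selection; argmin mapping; Lipschitz upper semicontinuity; Hoffman constant; linear programming

**Mathematics Subject Classifications:** 90C31; 49J53; 54C65; 90C05

## 1. Introduction and motivation

We consider the linear program

$$
\text{minimize } c'x\quad\text{subject to}\quad a_t'x\le b_t,\quad t\in T:=\{1,\dots,m\},\tag{1}
$$

where $x\in\mathbb R^n$ and the prime denotes transposition. The matrix $A=(a_{tj})\neq0$, with rows $a_t'$, and the vector $c\in-\operatorname{cone}\{a_t,\ t\in T\}$ are fixed. The right-hand side (RHS) $b$ is the parameter. Put

$$
\mathcal F(b):=\{x: Ax\le b\},\qquad S(b):=\arg\min\{c'x: x\in\mathcal F(b)\}.
$$

Both mappings have the same domain, a polyhedral cone $\mathcal B$. Unless a subscript says otherwise, norms and distances are those of $\ell_\infty$. We write $\alpha:=\max_t\sum_j|a_{tj}|$.

The stability theory of $S$ starts with Hoffman [1] and Robinson [2], and its sharp constants are now known. Camacho, Cánovas and Parra [3, Theorem 4.2] proved that the Lipschitz upper semicontinuity modulus $\operatorname{Lipusc}S(b)$ is the largest of finitely many calmness moduli, taken at extreme points. Together with Gfrerer [4, Section 4], they showed that

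$$
\operatorname{Hof}S=\sup_{b\in\mathcal B}\operatorname{Lipusc}S(b),
$$

where the Hoffman constant $\operatorname{Hof}S$ is the least $\kappa$ such that $d(x,S(\tilde b))\le\kappa\|b-\tilde b\|$ for all $b,\tilde b\in\mathcal B$ and $x\in S(b)$.

These constants describe sets, whereas a decision rule returns one point. Such a rule is a *selection*, that is, a function $\sigma$ with $\sigma(b)\in S(b)$ for all $b\in\mathcal B$. This paper asks whether a small value of $\alpha\operatorname{Hof}S$ guarantees a selection with a small Lipschitz constant.

For a fixed matrix, Lipschitz selections are easy to find. There are piecewise linear ones [5], and the analytic centre of the optimal set has bounded marginal derivatives [6]. However, the usual rules can be far less stable than $S$.

**Example 1.1.** Take $c=0$, so that $S=\mathcal F$.

(i) *The least-norm solution.* Consider $\varepsilon x_1-x_2\le b_1$, $-\varepsilon x_1-x_2\le b_2$, with $0<\varepsilon\le1$. Raising $x_2$ repairs any violation, so $\alpha\operatorname{Hof}S\le2$. For $b=(\tau-1,-\tau-1)'$ and $|\tau|\le\varepsilon^2$, the feasible point of least Euclidean norm is $(\tau/\varepsilon,1)'$. This selection has Lipschitz constant at least $1/\varepsilon$.

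(ii) *The analytic centre.* Consider the banded system

$$
x_k\le u_k,\qquad x_k+4x_{k+1}\ge\beta_k,\qquad k=1,\dots,n,\quad x_{n+1}:=0 .
$$

If it is consistent, then $u$ solves it. If moreover $x$ violates it by at most $\tau$, then $(\min\{u_k,x_k+5\tau\})_k$ solves it. Hence $\alpha\operatorname{Hof}S\le25$ for all $n$.

Let $p_k,q_k$ be the slacks of the two families of constraints. The analytic centre is characterized by $1/p_k=1/q_k+4/q_{k-1}$, without the last term for $k=1$. Choose the RHS so that these equations hold with $q_k=\varepsilon^k$. Differentiate them with respect to $u_n$, multiply the $k$th one by $q_k^2$, and let $\varepsilon\downarrow0$. The limit is the nonsingular system $2\dot x_n=1$, $\dot x_k=-2\dot x_{k+1}$ for $k<n$. So this selection has Lipschitz constant at least $2^{n-2}$.

For compact values, the Steiner point gives a selection with constant at most $n\operatorname{Hof}S$. In the Euclidean norm the loss is of order $\sqrt n$, and a loss growing with $n$ is unavoidable for selectors defined on all convex bodies; see [7, Chapter 9] and [8]. The constants in the general theory of [9] also depend on the dimension of the values. For a family of problems of increasing size, such as a planning model with a growing horizon, these results give no uniform bound.

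We obtain a uniform bound from the sparsity pattern. The *incidence graph* of $A$ has one vertex for each constraint and one for each variable, with $t$ adjacent to $j$ when $a_{tj}\ne0$. Let $\delta$ be its path distance. We say that it has *growth $g$* if every ball of radius $R=0,1,\dots$ contains at most $g(R)$ vertices. Throughout, $g\ge1$ is nondecreasing and *subexponential*: $R^{-1}\ln g(R)\to0$. Multiperiod and grid-structured problems, with boundedly many variables and constraints per period or cell and only neighbouring ones coupled, have polynomial growth. The objective may be dense.

Our main result, Theorem 4.1, states that if the incidence graph has growth $g$ and $\alpha\operatorname{Hof}S\le K$, then some selection satisfies

$$
|\sigma_j(b)-\sigma_j(\tilde b)|\le\frac C\alpha\,\max_{t\in T}\,e^{-\delta(j,t)/C}\,|b_t-\tilde b_t|\qquad\text{for all }b,\tilde b\in\mathcal B\text{ and all }j,\tag{2}
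$$

where $C$ depends only on $K$ and $g$. The selection can be made to pass through any prescribed point of the graph of $S$ (Corollary 4.1).

**Remark 1.1.** The closest antecedent of (2) that we know is due to Shin, Anitescu and Zavala [10]. They treat nonlinear programs under linear independence of the active constraints and a strong second-order condition. Solutions are then locally unique, so nothing has to be selected. Here the optimal sets may have large dimension and widths of unrelated orders of magnitude, and the difficulty is to choose consistently at all these scales.

The proof borrows several ideas. The decay of inverses of sparse matrices and the comparison of their $\ell_p$ bounds appear in [11, 12]. Sorting constraints into layers by the size of their slacks comes from Vavasis and Ye [13]. Averaging over shifted partitions to obtain Lipschitz maps is in the spirit of Lee and Naor [14]. The tightening argument in Lemma 3.3(iv) resembles the construction of the nucleolus [15], and linear convergence of gradient steps under an error bound is classical [16].

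Section 2 collects preliminary estimates. Section 3 attaches a scale to each constraint and solves the problem approximately at one scale. Section 4 assembles the scales into an exact selection. Section 5 shows that bounded degree cannot replace the growth assumption.

## 2. Preliminaries

### 2.1. Standing assumptions and slow weights

After dividing $A$ and $b$ by $\alpha$, we work under the following assumptions, with $K\ge1$.

- **(A1)** $-c\in\operatorname{cone}\{a_t,\ t\in T\}$, $\sum_j|a_{tj}|\le1$ for all $t$, and the incidence graph has growth $g$.
- **(A2)** $d(x,S(\tilde b))\le K\|b-\tilde b\|$ for all $b,\tilde b\in\mathcal B$ and $x\in S(b)$.

The letter $C$ denotes constants that depend only on $K$ and $g$ and may change from line to line. Put

$$
q:=g(1),\qquad V(\gamma):=\sum_{R\ge0}g(R)e^{-\gamma R}<\infty\quad(\gamma>0).
$$

Then $\sum_ke^{-\gamma\delta(i,k)}\le V(\gamma)$ for every vertex $i$. The absolute column sums of $A$ are at most $q$, so $\|A\|_2^2\le q$.

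A nonnegative function $w$ on the vertices is *$\gamma$-slow* if $w_i\le e^\gamma w_k$ whenever $i$ and $k$ are adjacent. For a vector $v$ indexed by constraints or by variables, $|v|\le w$ is meant componentwise on the indices of $v$. The least $\gamma$-slow majorant of $v\in\mathbb R^m$ is

$$
(M_\gamma v)_i:=\max_{t\in T}e^{-\gamma\delta(i,t)}|v_t| .
$$

It satisfies $|M_\gamma v-M_\gamma\tilde v|\le M_\gamma(v-\tilde v)$.

Call $D\subset T$ a *KKT set* if $-c\in\operatorname{cone}\{a_t,\ t\in D\}$. A feasible point is optimal if and only if its active indices form a KKT set. If a minimal KKT set $D$ is active at some point of $\mathcal F(b)$, complementary slackness gives

$$
S(b)=\{x\in\mathcal F(b): a_t'x=b_t,\ t\in D\}.\tag{3}
$$

We also use the elementary implication

$$
\tilde b\le b\ \text{ and }\ S(b)\cap\mathcal F(\tilde b)\ne\emptyset\quad\Longrightarrow\quad S(\tilde b)=S(b)\cap\mathcal F(\tilde b).\tag{4}
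$$

For $J\subset T$, let $S_J(b)$ be the optimal set when only the constraints in $J$ are kept.

**Lemma 2.1.** *If $J$ is a KKT set, the problem with the constraints in $J$ satisfies (A1) and (A2).*

**Proof.** Only (A2) needs an argument. Take $x\in S_J(b)$ and $\tilde x\in S_J(\tilde b)$. Replace the entries of $b$ and $\tilde b$ outside $J$ by a common number, large enough that $x\in\mathcal F(b)$ and $\tilde x\in\mathcal F(\tilde b)$. Then $x\in S(b)$ and $\emptyset\ne S(\tilde b)\subset S_J(\tilde b)$, and (A2) applies. ∎

### 2.2. A componentwise error bound

The next auxiliary estimate uses the piecewise convexity of $S$ along segments, as in [3, 4]. Put $\gamma_0:=1/(3K)$, so that $K(e^{\gamma_0}-1)\le1/2$.

**Lemma 2.2.** *Let $b,\tilde b\in\mathcal B$ and $|b-\tilde b|\le w$, where $w$ is $\gamma_0$-slow. For each $x\in S(b)$ there is $\tilde x\in S(\tilde b)$ with $|x-\tilde x|\le2Kw$.*

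**Proof.** By a limiting argument we may assume $w>0$. The segment $[b,\tilde b]$ is covered by finitely many closed subsegments on each of which (3) holds with one set $D$. The estimate is additive along a subdivision, so we may assume that one $D$ serves for both $b$ and $\tilde b$.

Put $f_t(y):=|a_t'y-\tilde b_t|$ for $t\in D$, and $f_t(y):=(a_t'y-\tilde b_t)_+$ otherwise. These convex functions vanish on $S(\tilde b)$. Every $y$ is optimal for some RHS within $\max_tf_t(y)$ of $\tilde b$, so $d(y,S(\tilde b))\le K\max_tf_t(y)$.

Let $s_0>\dots>s_p$ be the values of $v:=2w$, and put $s_{p+1}:=0$. Starting from $x^0:=x$, we construct points with $\max_tf_t(x^k)\le s_k$. Given $x^k$, choose $y\in S(\tilde b)$ with $\|y-x^k\|\le Ks_k$, and put

$$
x^{k+1}_j:=\begin{cases}x_j^k+(1-s_{k+1}/s_k)(y_j-x_j^k)&\text{if }v_j\ge s_k,\\ x_j^k&\text{otherwise.}\end{cases}
$$

For $k<p$, comparison with $x^k$, and with the point obtained by moving all coordinates, gives respectively

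$$
f_t(x^{k+1})\le f_t(x^k)+K(s_k-s_{k+1})\sum_{v_j\ge s_k}|a_{tj}|,
$$

$$
\frac{f_t(x^{k+1})}{s_{k+1}}\le\frac{f_t(x^k)}{s_k}+K\Big(\frac{s_k}{s_{k+1}}-1\Big)\sum_{v_j<s_k}|a_{tj}| .
$$

Use the first inequality until the level reaches $v_t$, and the second afterwards. Since $\sum_l(\lambda_l-1)\le\prod_l\lambda_l-1$ for numbers $\lambda_l\ge1$, summation yields

$$
\frac{f_t(x^{k+1})}{\min\{s_{k+1},v_t\}}\le\frac{f_t(x)}{v_t}+K\sum_j|a_{tj}|\Big(\max\Big\{\frac{v_j}{v_t},\frac{v_t}{v_j}\Big\}-1\Big)\le\frac12+\frac12 .
$$

This closes the induction. The last step moves all coordinates all the way, so $x^{p+1}\in S(\tilde b)$. Coordinate $j$ has moved by at most $K\sum_{s_k\le v_j}(s_k-s_{k+1})=Kv_j$. ∎

We record two consequences, which by Lemma 2.1 also hold for $S_J$ when $J$ is a KKT set. First, the choice $w=M_{\gamma_0}(b-\tilde b)$ gives

$$
d_2(x,S(\tilde b))\le K_2\|b-\tilde b\|_2\quad\text{for }x\in S(b),\qquad K_2:=2K\,V(\gamma_0)^{1/2}.\tag{5}
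$$

Second, define the *width* $\omega_t(b):=\sup\{b_t-a_t'x: x\in S(b)\}\in[0,\infty]$. Under the hypotheses of Lemma 2.2,

$$
\omega_t(b)\le\omega_t(\tilde b)+4Kw_t .\tag{6}
$$

## 3. The scales of the optimal set

### 3.1. Flat sets of indices

Let $\Pi_J$ be the coordinate projection of $\mathbb R^m$ associated with $J\subset T$. Put $A_J:=\Pi_JA$, let $G_J$ be its Moore–Penrose inverse, and put $P_J:=G_JA$. Thus $P_J$ is the orthogonal projection onto $\operatorname{span}\{a_t,\ t\in J\}$. For $\tilde J\subset J$,

$$
G_J-G_{\tilde J}=G_J\Pi_{J\setminus\tilde J}(I-AG_{\tilde J}),\qquad P_J-P_{\tilde J}=G_J\Pi_{J\setminus\tilde J}A(I-P_{\tilde J}).\tag{7}
$$

Indeed, $G_J-G_{\tilde J}=G_J(I-AG_{\tilde J})$. The matrix $G_J$ ignores the entries outside $J$, and it annihilates each least-squares residual $\Pi_{\tilde J}(I-AG_{\tilde J})s$, which lies in $\ker A_J'$.

Call $J$ *flat* if $S_J(0)=\ker A_J$. A flat set is a KKT set, since $S_J(0)\neq\emptyset$. Let $\mathcal I(b):=\{t:\omega_t(b)=0\}$. By convexity, $\mathcal I(b)$ is the active set of some point of $S(b)$.

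**Lemma 3.1.**

1. *Each $\mathcal I(b)$, $b\in\mathcal B$, is flat, and the union of two flat sets is flat.*
2. *Let $\tilde J\subset J$ with $\tilde J$ flat. If $x$ satisfies the constraints in $J$ with those in $\tilde J$ active, then these are active on all of $S_J(b)$.*

**Proof.** For a KKT set $J$ we have $S_J(0)=\{h:A_Jh\le0,\ c'h=0\}\supset\ker A_J$. This gives the statement on unions. Let $x\in S(b)$ have active set $J=\mathcal I(b)$, and let $h\in S_J(0)$. Then $x+\varepsilon h\in S(b)$ for small $\varepsilon>0$, so $A_Jh=0$.

In the second statement $x\in S_J(b)$. Hence any $y\in S_J(b)$ satisfies $y-x\in S_{\tilde J}(0)=\ker A_{\tilde J}$. ∎

General submatrices of $A$ may be arbitrarily ill conditioned, as in Example 1.1(i). Flat ones are not. Put

$$
\rho:=1-\frac1{qK_2^2},\qquad\gamma_1:=\frac1{2qK_2^2},\qquad\Gamma:=2qK_2^2\,V(\gamma_1/2).
$$

**Lemma 3.2.** *For every $(\gamma_1/2)$-slow $w$ and every variable $j$,*

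$$
\sum_{t\in T}\ \max_{J\text{ flat}}|(G_J)_{jt}|\ w_t\le\Gamma w_j .
$$

**Proof.** Let $J$ be flat. Since $h\in S_J(Ah)$, (5) gives $d_2(h,\ker A_J)\le K_2\|A_Jh\|_2$. So the nonzero eigenvalues of $A_J'A_J$ lie in $[K_2^{-2},q]$, and

$$
G_J=q^{-1}\sum_{l\ge0}(I-q^{-1}A_J'A_J)^lA_J' .
$$

The $l$th term has spectral norm at most $\rho^l$, and its $(j,t)$ entry vanishes if $\delta(j,t)>2l+1$. Hence $|(G_J)_{jt}|\le2qK_2^2e^{-\gamma_1\delta(j,t)}$. Now use $w_t\le e^{\gamma_1\delta(j,t)/2}w_j$. ∎

In particular, $G_J$ and $P_J$ for flat $J$, as well as $A_J$ and $A_J'$ for any $J$, send a vector bounded by such a weight $w$ to a vector bounded by $Cw$.

### 3.2. The scale of a constraint

**Until Theorem 4.1 we assume that $T$ is flat**, that is, $\mathcal I(0)=T$. This holds, for instance, when the optimal sets are bounded.

Define the *scale* of constraint $t$ at $b\in\mathcal B$ by

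$$
\mu_t(b):=d(b,Z_t),\qquad Z_t:=\{\tilde b\in\mathcal B: t\in\mathcal I(\tilde b)\}.
$$

By Lemma 3.1, $Z_t$ is the union of the polyhedral cones $\{Ax+s: x\in\mathbb R^n,\ s\ge0,\ \Pi_Js=0\}$ over the flat sets $J\ni t$. Hence the distance is attained, $\mu_t$ is piecewise linear and 1-Lipschitz, and $\mu_t(b)\le\|b\|$. For $r\ge0$ put

$$
J(b,r):=\{t\in T:\mu_t(b)\le r\}.
$$

**Lemma 3.3.** *Let $b\in\mathcal B$ and $r\ge0$.*

- (i) *$\mu_t(b)\le\omega_t(b)\le4K\mu_t(b)$ for all $t$.*
- (ii) *The set $J=J(b,r)$ is flat.*
- (iii) *For this set, $S_J(b)=\{x:0\le b_t-a_t'x\le4K\mu_t(b),\ t\in J\}$.*
- (iv) *$\emptyset\ne S(b-\mu(b))\subset S(b)$.*
- (v) *If $\tilde b\in\mathcal B$ and $|b-\tilde b|\le w$ with $w$ $\gamma_0$-slow, then $|\mu(b)-\mu(\tilde b)|\le12Kw$.*

**Proof.** (i) The upper bound is (6) with a constant weight. By (4), lowering $b_t$ by $\omega_t(b)$ produces a point of $Z_t$, which gives the lower bound.

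(ii) $J(b,r)$ is the union of the sets $\mathcal I(\tilde b)$ with $\tilde b\in\mathcal B$ and $\|\tilde b-b\|\le r$.

(iii) At a point of the right-hand set, the KKT set $\mathcal I(b)\subset J$ is active, so the point belongs to $S_J(b)$. Conversely, let $t\in J$ and choose $\hat b\in Z_t$ with $\|\hat b-b\|=\mu_t(b)$. Then $t\in\mathcal I(\hat b)\subset J$. By Lemma 3.1, constraint $t$ is active on all of $S_J(\hat b)$. Now apply (6) to $S_J$.

(iv) Let $\tau$ be the largest number in $[0,\|\mu(b)\|]$ such that some $x\in S(b)$ satisfies $b_t-a_t'x\ge\min\{\mu_t(b),\tau\}$ for all $t$. It exists because $b-AS(b)-\mathbb R^m_+$ is a polyhedron. Put $\hat b_t:=b_t-\min\{\mu_t(b),\tau\}$. By (4), $\emptyset\ne S(\hat b)\subset S(b)$.

Since $\|\hat b-b\|\le\tau$, no index with $\mu_t(b)>\tau$ belongs to $\mathcal I(\hat b)$. Some point of $S(\hat b)$ therefore satisfies $b_t-a_t'x>\tau$ for all these indices. If $\tau<\|\mu(b)\|$, this contradicts maximality. Hence $\hat b=b-\mu(b)$.

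(v) Fix $t$ and put $\nu:=\mu_t(b)$. We claim that $\mu_t(\tilde b)\le\nu+12Kw_t$ if $\nu=0$ or $\max_iw_i\le\nu/2$. Applied to short subsegments of $[b,\tilde b]$, the claim bounds all slopes of the piecewise linear function $\mu_t$ there, which proves (v).

For $\nu=0$ the claim follows from (i) and (6). Otherwise choose $\hat b\in Z_t$ with $\|\hat b-b\|=\nu$, and choose $\hat x\in S(\hat b)$ and $x\in S(b)$ with $\|x-\hat x\|\le K\nu$. With $\lambda:=2w/\nu\le1$, define

$$
y_j:=\hat x_j+\lambda_j(x_j-\hat x_j),\qquad b^\circ_p:=(1-\lambda_p)\hat b_p+\lambda_pb_p+w_p\quad(p\in T).
$$

Since $\sum_j|a_{pj}||\lambda_j-\lambda_p|K\nu\le w_p$, we have $Ay\le b^\circ$, so $b^\circ\in\mathcal B$. Moreover $|b^\circ-b|\le\nu-w$ and $|b^\circ-\hat b|\le3w$. Thus $\|b^\circ-\tilde b\|\le\nu$, and (i) and (6) give

$$
\mu_t(\tilde b)\le\nu+\mu_t(b^\circ)\le\nu+\omega_t(b^\circ)\le\nu+12Kw_t .\qquad∎
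$$

### 3.3. Solving at one scale

Define $\Lambda$ by $\ln\Lambda:=52K^2\Gamma$. Let $N$ be the least positive integer with

$$
4K\Gamma\,\rho^{N/2}g(2N+1)^{1/2}\le1/\Lambda ;\tag{8}
$$

it exists because $g$ is subexponential. Put $\gamma:=\min\{\gamma_1/2,\,1/(2N)\}\le\gamma_0$. For $E\subset T$, the weight $\chi_E:=\sum_{t\in E}e^{-\gamma\delta(\cdot,t)}$ is $\gamma$-slow.

Given $b\in\mathcal B$, let $e_t(z)$ be the slack $b_t-a_t'z$ minus its projection onto the interval $[0,4K\mu_t(b)]$. For a flat set $J$ define

$$
\Psi_{J,b}(z):=z+q^{-1}A_J'e(z),\qquad z_J(b):=\Psi_{J,b}^N(G_Jb).
$$

Thus $z_J(b)$ is obtained from the least-squares solution by $N$ gradient steps on $\frac12\sum_{t\in J}e_t^2$. It lies in the range of $P_J$.

**Lemma 3.4.** *Let $b\in\mathcal B$, $\bar x\in S(b)$ and $r>0$. For flat $J$, put $\zeta_J:=z_J(b)-P_J\bar x$.*

- (i) *If $J=J(b,r)$, then $-r/\Lambda\le b_t-a_t'z_J(b)\le4K\mu_t(b)+r/\Lambda$ for all $t\in J$.*
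- (ii) *If $J$ is flat, $\tilde b\in\mathcal B$ and $|b-\tilde b|\le w$ with $w$ $\gamma$-slow, then $|z_J(b)-z_J(\tilde b)|\le Cw$.*
- (iii) *If $\tilde J\subset J\subset J(b,r)$ and both sets are flat, then $|\zeta_J-\zeta_{\tilde J}|\le Cr\chi_{J\setminus\tilde J}$.*

**Proof.** The map $\Psi=\Psi_{J,b}$ is a gradient step of length $1/q$ for a convex function with $q$-Lipschitz gradient, so it is nonexpansive in $\ell_2$. Its $j$th component depends only on the variables within distance 2 of $j$. Consequently, for $\gamma$-slow $w$ and $l\le N$,

$$
y^{k+1}=\Psi(y^k)+\xi^k,\quad|\xi^k|\le w,\quad|y^0-z|\le w\quad\Longrightarrow\quad|y^l-\Psi^l(z)|\le Cw .\tag{9}
$$

To see this at coordinate $j$, set $y^0-z$ and all $\xi^k$ to zero outside the ball of radius $2N$ around $j$. This leaves $y^l_j$ unchanged. On that ball $w\le3w_j$, so nonexpansiveness gives the bound $3(N+1)g(2N)^{1/2}w_j$.

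Put $\bar s:=b-A\bar x$ and $\Phi_J(\zeta):=\Psi_{J,b}(\bar x+\zeta)-\bar x$. Then (9) also holds for $\Phi_J$. Since $A_JP_J=A_J$, we have $\zeta_J=\Phi_J^N(G_J\bar s)$. By Lemma 3.3(i), $0\le\bar s\le4K\mu(b)$. Hence $\Phi_J(0)=0$ and $\|e(\bar x+\zeta)\|\le\|\zeta\|$. Also, $\|G_J\bar s\|\le4K\Gamma r$ whenever $J\subset J(b,r)$ is flat.

(i) By Lemma 3.3(iii), $S_J(b)$ is the zero set of $\Pi_Je$. Every $z$ belongs to $S_J(b-e(z))$, because the corresponding slacks are nonnegative and vanish on $\mathcal I(b)$. So (5) gives $d_2(z,S_J(b))\le K_2\|\Pi_Je(z)\|_2$. For $y\in S_J(b)$ and $t\in J$ we have $e_t(z)\,a_t'(y-z)\ge e_t(z)^2$, whence

$$
\|\Psi(z)-y\|_2^2\le\|z-y\|_2^2-q^{-1}\|\Pi_Je(z)\|_2^2 .
$$

Each step therefore multiplies the Euclidean distance to $S_J(b)$ by at most $\rho^{1/2}$.

Fix $t\in J$. The number $e_t(z_J(b))=e_t(\bar x+\zeta_J)$ is unchanged if the starting vector $G_J\bar s$ is set to zero outside the ball of radius $2N+1$ around $t$. The truncated vector has Euclidean norm at most $4K\Gamma r\,g(2N+1)^{1/2}$, and $\bar x\in S_J(b)$. By (8), $|e_t(z_J(b))|\le r/\Lambda$.

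(ii) The starting points differ by at most $\Gamma w$. By Lemma 3.3(v), $|\Psi_{J,b}(z)-\Psi_{J,\tilde b}(z)|\le Cw$ for all $z$. Apply (9).

(iii) Let $E:=J\setminus\tilde J$. By (7) and Lemma 3.2, $|G_J\bar s-G_{\tilde J}\bar s|\le Cr\chi_E$. Comparison with the fixed point $0$ through (9) shows that the iterates $y^l:=\Phi_{\tilde J}^l(G_{\tilde J}\bar s)$, $l\le N$, have norm at most $Cr$. Hence

$$
|\Phi_J(y^l)-\Phi_{\tilde J}(y^l)|=q^{-1}|A_E'e(\bar x+y^l)|\le Cr\chi_E ,
$$

and (9) applies again. ∎

## 4. Lipschitz selections of the optimal set mapping

For $\theta\in[0,1]$ and $k\in\mathbb Z$ put $r_k:=\Lambda^{\theta-k}$. Given $b\in\mathcal B$, abbreviate

$$
J_k:=J(b,r_k),\qquad P_k:=P_{J_k},\qquad z_k:=z_{J_k}(b).
$$

The flat sets $J_k$ decrease from $T$ to $\mathcal I(b)$. Define

$$
X_\theta(b):=z_T(b)+\sum_{k\in\mathbb Z}P_k(z_k-z_{k-1}),\qquad X(b):=\int_0^1X_\theta(b)\,d\theta .
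$$

Only finitely many terms of the sum are nonzero, and $X_\theta(b)$ is a step function of $\theta$. Each $z_k$ is computed independently of the others, so Lipschitz constants are not multiplied from one scale to the next. The average over $\theta$ reduces the errors made near the thresholds $r_k$, and it also smooths out the jumps there.

**Proposition 4.1.** *Assume (A1), (A2) and that $T$ is flat. For all $b\in\mathcal B$ and $t\in T$,*

$$
a_t'X(b)\le b_t+\frac{\mu_t(b)}{4K},
$$

*with equality if $\mu_t(b)=0$.*

**Proof.** By Lemma 3.4(i) at the levels $r_k$ and $r_{k-1}$, the slacks of $z_k$ and $z_{k-1}$ in any constraint of $J_k$ lie in $[-r_k,(4K+1)r_k]$. Since $P_k=G_{J_k}A$, Lemma 3.2 gives

$$
\|P_k(z_k-z_{k-1})\|\le6K\Gamma r_k .\tag{10}
$$

Suppose that $r_{k+1}<\mu_t(b)\le r_k$. Then $a_t'P_l=a_t'$ for $l\le k$, and the sum telescopes:

$$
a_t'X_\theta(b)=a_t'z_k+\sum_{l>k}a_t'P_l(z_l-z_{l-1})\le b_t+13K\Gamma r_{k+1}.
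$$

As $\theta$ runs over $[0,1]$, the number $\log_\Lambda(\mu_t(b)/r_{k+1})$ is uniformly distributed on $(0,1]$. The mean of $r_{k+1}$ is therefore at most $\mu_t(b)/\ln\Lambda$. The choice of $\Lambda$ gives the inequality.

If $\mu_t(b)=0$, then $a_t'X_\theta(b)=a_t'z_k$ for all large $k$, and $|a_t'z_k-b_t|\le r_{k+1}\to0$. ∎

**Proposition 4.2.** *Under the same assumptions, let $b,\tilde b\in\mathcal B$ and $|b-\tilde b|\le w$, where $w$ is $(\gamma/2)$-slow. Then $|X(b)-X(\tilde b)|\le Cw$.*

**Proof.** Put $b^u:=(1-u)b+u\tilde b$ for $u\in[0,1]$. Choose $k_0$ with $\Lambda^{-k_0}>\max\{\|b\|,\|\tilde b\|\}$, so that $J_{k_0}=T$ for all $u$ and $\theta$. By (10), discarding the terms with $k>L$ changes $X_\theta$ by an amount that tends to zero uniformly as $L\to\infty$. It suffices to treat the truncated sum with constants independent of $L$. After summation by parts, its value at $b^u$ is

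$$
Y_\theta(u):=\sum_{k=k_0}^L(P_k-P_{k+1})z_k ,
$$

where we now set $J_{L+1}:=\emptyset$ and $P_{L+1}:=0$.

The functions $u\mapsto\mu_t(b^u)$ are piecewise linear. Hence, for all but finitely many $\theta$, there are only finitely many *crossing points* $u$, at which $\mu_t(b^u)=r_k$ for some $t$ and some $k_0\le k\le L$. Fix such a $\theta$.

*Between crossing points.* The sets $J_k$ are constant. Let $\Delta$ denote increments between two points of such an interval. By (7),

$$
\Delta Y_\theta=\sum_kG_{J_k}\Pi_{J_k\setminus J_{k+1}}A(I-P_{k+1})\Delta z_k .
$$

Lemma 3.4(ii) gives $|A(I-P_{k+1})\Delta z_k|\le C|\Delta u|\,w$. The sets $J_k\setminus J_{k+1}$ are disjoint, so each constraint contributes to just one term. Lemma 3.2 then yields $|\Delta Y_\theta|\le C|\Delta u|\,w$, whatever the number of levels.

*At a crossing point $u$.* Let $J_k$ be the sets at $u$, and let $\tilde J_k$ be those on one of the adjacent open intervals. By continuity of $\mu$,

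$$
\tilde J_k\subset J_k,\qquad E_k:=J_k\setminus\tilde J_k\subset\{t:\mu_t(b^u)=r_k\}.
$$

Fix $\bar x\in S(b^u)$. Let $\zeta_k,\tilde\zeta_k$ be the vectors of Lemma 3.4 at $b^u$ for $J_k,\tilde J_k$, and put $\tilde P_k:=P_{\tilde J_k}$. Then

$$
Y_\theta(u)=P_T\bar x+\sum_k(P_k-P_{k+1})\zeta_k .
$$

By Lemma 3.4(ii), the one-sided limit of $Y_\theta$ is the same expression with tildes. The jump therefore equals

$$
\sum_{k=k_0+1}^L(P_k-\tilde P_k)(\zeta_k-\zeta_{k-1})+\sum_{k=k_0}^L(\tilde P_k-\tilde P_{k+1})(\zeta_k-\tilde\zeta_k).
$$

In the first sum, $\zeta_k-\zeta_{k-1}$ may be replaced by $P_k(\zeta_k-\zeta_{k-1})=P_k(z_k-z_{k-1})$. So the $k$th term is bounded by $Cr_k\chi_{E_k}$, by (10), (7) and Lemma 3.2. The $k$th term of the second sum obeys the same bound, by Lemma 3.4(iii).

*Averaging.* Let $n_t(r)$ be the number of $u\in[0,1]$ with $\mu_t(b^u)=r$. We have shown that

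$$
|Y_\theta(1)-Y_\theta(0)|_j\le Cw_j+C\sum_{t\in T}e^{-\gamma\delta(j,t)}\sum_{k\in\mathbb Z}r_k\,n_t(r_k).
$$

The substitution $r=\Lambda^{\theta-k}$ gives

$$
\int_0^1\sum_kr_k\,n_t(r_k)\,d\theta=\frac1{\ln\Lambda}\int_0^\infty n_t(r)\,dr .
$$

The last integral is the total variation of $u\mapsto\mu_t(b^u)$, which is at most $12Kw_t$ by Lemma 3.3(v). Finally, $\sum_te^{-\gamma\delta(j,t)}w_t\le V(\gamma/2)w_j$. ∎

We now drop the assumption that $T$ is flat and return to the original scaling.

**Theorem 4.1.** *For every $K\ge1$ and every subexponential $g$ there is a constant $C=C(K,g)$ with the following property. If the incidence graph of problem (1) has growth $g$ and $\alpha\operatorname{Hof}S\le K$, then $S$ has a selection $\sigma:\mathcal B\to\mathbb R^n$ which satisfies (2), and for which $\sigma(b)=0$ whenever $0\in S(b)$.*

*If $g(R)=g_0(1+R)^d$, one can take $C\le C_0K^{p_0}$, with $C_0$ and $p_0$ depending only on $g_0$ and $d$.*

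**Proof.** Normalize so that (A1) and (A2) hold, and put $\eta:=\min\{\gamma/2,\,1/(12K\Gamma)\}$. Call a map $f$ on $\mathcal B$ *tame* if $|b-\tilde b|\le w$, with $w$ $\eta$-slow, implies $|f(b)-f(\tilde b)|\le Cw$. A composition of two tame maps is tame. A tame selection satisfies (2), as the choice $w=M_\eta(b-\tilde b)$ shows.

*Step 1: $T$ is flat.* Put $\hat b:=b-\mu(b)$ and $\sigma_0(b):=X(\hat b)$. By Lemma 3.3(iv), $\hat b\in\mathcal B$ and $S(\hat b)\subset S(b)$. Hence

$$
\mu_t(\hat b)\le\omega_t(\hat b)\le\omega_t(b)\le4K\mu_t(b).
$$

Proposition 4.1 gives $A\sigma_0(b)\le\hat b+\mu(b)=b$, with equality on the KKT set $\mathcal I(b)$. Thus $\sigma_0(b)\in S(b)$. The map $\sigma_0$ is tame by Lemma 3.3(v) and Proposition 4.2, and $\sigma_0(0)=0$.

*Step 2: general $T$.* Let $J:=\mathcal I(0)$, which is flat. By Lemma 2.1 and Step 1, $S_J$ has a tame selection $\sigma_0$ with $\sigma_0(0)=0$. (If $J=\emptyset$, take $\sigma_0=0$.) We repair the remaining constraints inside $\ker A_J$.

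The cone $S(0)$ contains a point with $a_t'h\le-1$ for all $t\notin J$. Apply (4) and (A2) to the RHS that equals $0$ on $J$ and $-1$ elsewhere. This gives $h\in S(0)$ with

$$
\|h\|\le K,\qquad A_Jh=0,\qquad a_t'h\le-1\quad(t\notin J).
$$

Define

$$
\varphi:=2M_\eta\big((A\sigma_0(b)-b)_+\big),\qquad y:=(\varphi_jh_j)_j,\qquad\sigma_1(b):=\sigma_0(b)+(I-P_J)y .
$$

Since $\varphi$ is $\eta$-slow, $|a_t'y-\varphi_ta_t'h|\le2K\eta\varphi_t$ for all $t$. In particular, $|P_Jy|=|G_JAy|\le2K\Gamma\eta\varphi$. For $t\notin J$ we obtain

$$
a_t'(I-P_J)y\le-(1-6K\Gamma\eta)\varphi_t\le-\varphi_t/2\le b_t-a_t'\sigma_0(b).
$$

So $\sigma_1(b)\in S_J(b)\cap\mathcal F(b)\subset S(b)$. The map $\sigma_1$ is tame, and $\sigma_1(0)=0$.

*Step 3: vanishing when $0$ is optimal.* Let $b_t^\circ$ be the projection of $b_t$ onto $[0,\omega_t(b)]$. By (6), each $\omega_t$ is either finite everywhere or infinite everywhere, and $b\mapsto b^\circ$ is tame. Since $b^\circ$ is nonnegative and vanishes on $\mathcal I(b)$, we have $0\in S(b^\circ)$.

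Put $\psi:=M_{\gamma_0}(b-b^\circ)$. Lemma 2.2 provides $x\in S(b)$ with $|x|\le2K\psi$, and hence $Ax\le3K\psi$. Let $b^\sharp_t:=\min\{b_t,3K\psi_t\}$. By (4), $\emptyset\ne S(b^\sharp)\subset S(b)$, so $\sigma(b):=\sigma_1(b^\sharp)$ is a tame selection. If $0\in S(b)$, then $b=b^\circ\ge0$, so $b^\sharp=0$ and $\sigma(b)=0$.

*The constants.* Let $g$ be polynomial. Then $V(\varepsilon)=O(\varepsilon^{-d-1})$ for $\varepsilon\le1$, so $K_2$, $1/\gamma_1$, $\Gamma$ and $\ln\Lambda$ are polynomially bounded in $K$. By (8), so is $N$, and hence so are $1/\gamma$ and $1/\eta$. The number $\Lambda$ enters the other constants only through $N$ and the inequality $\ln\Lambda\ge1$. Every constant above is therefore polynomially bounded. ∎

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, the map $\mathcal R(b,x):=x+\sigma(b-Ax)$ sends $(b,x)\in\mathcal B\times\mathbb R^n$ into $S(b)$, and $\mathcal R(b,x)=x$ if $x\in S(b)$. For every $p\in[1,\infty]$,*

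$$
\|\mathcal R(b,x)-\mathcal R(\tilde b,\tilde x)\|_p\le C\big(\alpha^{-1}\|b-\tilde b\|_p+\|x-\tilde x\|_p\big),
$$

*where $C$ depends only on $K$ and $g$, polynomially on $K$ under polynomial growth. In particular, each point $(\bar b,\bar x)$ of the graph of $S$ lies on the selection $\mathcal R(\cdot,\bar x)$, which satisfies (2).*

**Proof.** The first assertions follow from $S(b-Ax)=S(b)-x$. For the estimate, bound the maximum in (2) by a sum. The matrix $(e^{-\delta(j,t)/C})$ has row and column sums at most $V(1/C)$, and so has $\ell_p$ operator norm at most $V(1/C)$. Likewise $\|A\|_p\le q\alpha$. ∎

Conversely, if every point of the graph of $S$ lies on an $L$-Lipschitz selection, then $\operatorname{Hof}S\le L$. Thus, in a family of normalized problems with a common subexponential growth function, the moduli $\operatorname{Lipusc}S(b)$ are uniformly bounded if and only if all optimal solutions lie on uniformly Lipschitz selections.

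## 5. Conclusions and perspectives

On graphs of subexponential growth, a uniform bound on the moduli computed in [3, 4] guarantees stable single-valued decision rules, at a cost that does not depend on the size of the problem.

### 5.1. On the growth assumption

The next example shows that boundedly many nonzero entries per row and column are not enough. It uses a trace argument that is classical in the theory of projection constants.

**Example 5.1.** Let $v_1,\dots,v_4$ be the vectors of $\{\pm1\}^3$ whose entries have product 1. They sum to zero, and the points $\pm v_i$ are the vertices of the unit cube. Let $Q$ be the $3\times4$ matrix with columns $\frac23v_i$. It maps the vector with $i$th entry $\frac34$ and other entries $-\frac34$ to $v_i$. So each $y\in\mathbb R^3$ has a preimage of norm at most $\frac34\|y\|$.

Take variables $x^l\in(\mathbb R^4)^{\otimes l}\otimes(\mathbb R^3)^{\otimes(k-l)}$ for $l=1,\dots,k$. Let $Q_l$ apply $Q$ to the $l$th factor, and write $Bx=\beta$ for the system

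$$
Q_lx^l-x^{l-1}=\beta^l,\qquad l=1,\dots,k,\quad x^0:=0 .
$$

Solving successively with $\|x^l\|\le\frac34(\|x^{l-1}\|+\|\beta\|)$ gives a solution with $\|x\|\le3\|\beta\|$. Take $c=0$ and $A=\binom{B}{-B}$. Then $\operatorname{Hof}S\le3$ and $\alpha\le11/3$, and all degrees in the incidence graph are at most 8.

Restrict an $L$-Lipschitz selection to $b=(\beta,-\beta)$ with $\beta=(y,0,\dots,0)$. Its last block is an $L$-Lipschitz right inverse of $Q^{\otimes k}$. Its derivative at a point of differentiability is a linear right inverse $W$ with $\|W\|\le L$. The columns of $Q^{\otimes k}$ have norm $(2/3)^k$, so

$$
3^k=\operatorname{trace}(WQ^{\otimes k})\le4^kL(2/3)^k .
$$

Since $n\le4^{k+1}$, every selection has $L\ge(9/8)^k\ge(n/4)^{0.08}$, although $\alpha\operatorname{Hof}S\le11$.

### 5.2. Open questions

The selection is given by an explicit formula, but we do not claim that it can be evaluated in polynomial time, because each $\mu_t$ is a distance to a possibly large union of cones. An efficient version would be of interest, as would the best exponent of $K$ under polynomial growth.

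The proof uses the bound on $\operatorname{Lipusc}S(b)$ at all feasible right-hand sides. We do not know whether a bound near one nominal RHS gives a size-independent selection near that RHS.
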